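# Least absolute deviation estimation of a transformation model: The smoothing of the loss determines the rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the model $\Lambda_\theta(Y)=m(X)+\varepsilon$, with a $d$-dimensional covariate $X$ independent of $\varepsilon$, each covariate value yields its own kernel estimator of the transformation. The procedure used in practice takes the median of these estimators and fits $\theta$ to it by least squares. Its root-$n$ theory concerns a version in which the absolute loss is smoothed at a scale $b$. We show that the two versions have different rates. We assume a smooth model, a kernel of order $s$, and a bandwidth $h$ lying between $n^{-1/(2d+2)}$ and $n^{-1/(2s+2)}$ with a polynomial margin. If $\partial m/\partial x_1$ has no zeros, or only regular ones, in the region used, the median and the resulting estimators of $\theta$ have nondegenerate Gaussian limits at the rate $(\sqrt n h)^{-1}$. They are therefore not root-$n$ consistent. If there are no zeros, $h$ satisfies the usual conditions for root-$n$ estimation, and the loss is smoothed by the normal or a similar distribution, then root-$n$ consistency holds if and only if $\liminf nh^{d+3}b^2>0$. If instead $d=1$ and $m$ has one nondegenerate critical point in the region, every such $b$ with $b\log n\to0$ estimates the transformation more slowly than the median.

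**Keywords and phrases:** Hermite expansion, least absolute deviation, Poissonization, rate of convergence, transformation model.

## 1. Introduction

Since Box and Cox (1964), responses have been transformed to obtain an additive error that does not depend on the covariates. We consider the model
$$\Lambda_{\theta_0}(Y)=m(X)+\varepsilon, \tag{1}$$
where $\{\Lambda_\theta:\theta\in\Theta\}$ is a family of increasing functions, $m$ is unknown, and $\varepsilon$ is independent of $X\in\mathbb R^d$. We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$.

Linton et al. (2008) estimated $\theta_0$ by profile likelihood. Another approach starts from a nonparametric estimator of the transformation. Building on Horowitz (1996), Chiappori et al. (2015) and Colling and Van Keilegom (2019) constructed one such estimator for each covariate value $x$. They combined these over $x$ by a mean or a median, and found the median better in simulations. Colling and Van Keilegom (2020) then obtained two estimators of $\theta_0$ by fitting $\Lambda_\theta$ to the median. Kloodt et al. (2021) based a specification test on the same distance, starting from a root-$n$ linear expansion of the nonparametric estimator.

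The available root-$n$ theorems do not cover the median itself. They replace the absolute loss by an approximation that is smooth at a scale $b$, and $b$ must not be too small. Colling and Van Keilegom (2020, Section 5) regard this as an aid to the proofs and compute with $b=0$. That view is natural, since smoothing the loss in median regression has no first-order effect (Horowitz, 1998). We ask whether it is correct here: *does the estimator that is computed behave like the estimator that is analysed?*

It does not. Let $h$ be the kernel bandwidth and $m_1=\partial m/\partial x_1$. Under the smoothness and bandwidth conditions of Section A.1 we prove the following.

1. If $m_1$ has at most regular zeros, the median converges at the exact rate $(\sqrt nh)^{-1}$, and so do both estimators of $\theta_0$. No admissible kernel, weight function or parametric family restores the rate $n^{-1/2}$.
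2. If $m_1$ has no zeros, we find the effect of the loss for every order of magnitude of $b$. For the bandwidths $h$ of the root-$n$ theory, the sharp threshold is $b\asymp(nh^{d+3})^{-1/2}$. This is polynomially smaller than the values allowed by Colling and Van Keilegom (2020).
3. If $d=1$ and $m$ has one nondegenerate critical point, the ranking is reversed. For the same $h$, every $b=o(1/\log n)$ above the threshold gives a slower rate than $b=0$.

The published theorems are not contradicted, since they exclude both small $b$ and zeros of $m_1$. We know of no earlier limit theorem for these estimators in either case.

Our tools have the following sources. Root-$n$ convergence of averaged derivative estimators goes back to Powell et al. (1989), among others. Poissonization was applied to nonsmooth integrals of kernel estimators by Giné et al. (2003) and Mason and Polonik (2009). The Hermite expansion of the variance follows Breuer and Major (1983), and the disappearance of its first term resembles the cancellation found by Berry (2002) for nodal lines.

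Section 2 explains the phenomenon and Section 3 defines the estimators. The theorems are in Section 4 and their practical consequences in Section 5. Section 6 concludes. Assumptions and proofs are collected in Appendix A.

## 2. Main idea

This section is informal. The local estimator at $x$ involves a kernel estimator of a derivative in $x_1$, so its error has order
$$\sigma=(nh^{d+2})^{-1/2}.$$
The error behaves like $\sigma Z(x/h)$, where $Z$ is white noise convolved with the derivative of the kernel. There are about $h^{-d}$ independent cells, so combining over $x$ should give an error of order $\sigma h^{d/2}=(\sqrt nh)^{-1}$.

The mean does better by a factor $h$, because the derivative of the kernel integrates to zero. Equivalently, the correlation function $\rho$ of $Z$ satisfies $\int\rho=0$. The median averages $\operatorname{sign}Z$ instead. This field has correlation function $(2/\pi)\arcsin\rho$, and $\int\arcsin\rho>0$ for every kernel. The cancellation is lost.

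A loss smoothed at a scale $b\gg\sigma$ has an almost linear derivative on the range of the errors. Its cubic term has relative size $(\sigma/b)^2$ and does not cancel. That term is harmless only if $(\sigma/b)^2=O(h)$, which is the threshold above.

## 3. Definition of the estimators

Let $F_Y$ be the distribution function of $Y$, and put
$$T(y)=\frac{F_Y(y)-F_Y(0)}{F_Y(1)-F_Y(0)},\qquad U=T(Y).$$
Let $\widehat U_i$ be the version of $U_i$ based on the empirical distribution function. With $c_0=\Lambda_{\theta_0}(1)-\Lambda_{\theta_0}(0)$, define $\Gamma$ by $\Gamma(T(y))=\{\Lambda_{\theta_0}(y)-\Lambda_{\theta_0}(0)\}/c_0$. Then $\Gamma(0)=0$ and $\Gamma(1)=1$. From now on $m$ and $\varepsilon$ are shifted and rescaled so that $\Gamma(U)=m(X)+\varepsilon$.

Write $\partial_1=\partial/\partial x_1$, $\varphi(z,x)=P(U\le z\mid X=x)$ and $g(z,x)=F_\varepsilon'(\Gamma(z)-m(x))$. Then
$$\partial_z\varphi=\Gamma' g,\qquad \partial_1\varphi=-m_1g. \tag{2}$$
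Let $K$ be a kernel with primitive $\mathcal K$, let $\mathbf K(t)=\prod_jK(t_j)$, and let $\mathbf K_h=h^{-d}\mathbf K(\cdot/h)$. Define $\widehat\varphi=\widehat p/\widehat f$, where
$$\widehat p(z,x)=\frac1n\sum_{i=1}^n\mathcal K\Big(\frac{z-\widehat U_i}{h_u}\Big)\mathbf K_h(x-X_i),\qquad \widehat f(x)=\frac1n\sum_{i=1}^n\mathbf K_h(x-X_i).$$
In view of (2), the local estimator of $\Gamma(u)$ is
$$\widehat\lambda(u,x)=\frac{\widehat S(u,x)}{\widehat S(1,x)},\qquad \widehat S(u,x)=\int_0^u\frac{\partial_z\widehat\varphi(z,x)}{\partial_1\widehat\varphi(z,x)}\,dz. \tag{3}$$
Where (3) is undefined, $\widehat\lambda$ may be given any finite value, measurably in $x$.

For a distribution function $L$, put $\ell_b(t)=t\{2L(t/b)-1\}$ if $b>0$, and $\ell_0(t)=|t|$. Given a probability density $v$, let
$$\widehat\Gamma_b(u)\in\operatorname*{argmin}_{q\in\mathbb R}\int v(x)\big\{\ell_b(\widehat\lambda(u,x)-q)-\ell_b(\widehat\lambda(u,x))\big\}dx,\qquad \widehat\Gamma_{LS}(u)=\int v(x)\widehat\lambda(u,x)\,dx. \tag{4}$$
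The subtracted term only keeps the integral finite. Thus $\widehat\Gamma_0$ is the median and $\widehat\Gamma_{LS}$ is the mean. Our results hold for any choice of minimizer. The sequences $h$, $h_u$ and $b\ge0$ are deterministic.

The two estimators of Colling and Van Keilegom (2020) use the residuals
$$r_1(\gamma,y,t)=\{\Lambda_\theta(1)-\Lambda_\theta(0)\}t+\Lambda_\theta(0)-\Lambda_\theta(y),\qquad r_2(\gamma,y,t)=c_1t+c_2-\Lambda_\theta(y),$$
with $\gamma=\theta$ and $\gamma=(c_1,c_2,\theta)$ respectively. For $j=1,2$, let $\widehat\theta_{j,b}$ be the $\theta$-component of
$$\operatorname*{argmin}_\gamma\ \frac1n\sum_{i=1}^nw(Y_i)\,r_j\big(\gamma,Y_i,\widehat\Gamma_b(\widehat U_i)\big)^2, \tag{5}$$
where $w$ is a weight function. Define $\widehat\theta_{j,LS}$ in the same way from $\widehat\Gamma_{LS}$.

## 4. Asymptotic results

### 4.1. Notations and definitions

Processes are indexed by a compact interval $\mathcal U_0\supset[0,1]$, and $\rightsquigarrow$ denotes weak convergence in $\ell^\infty(\mathcal U_0)$. Let $f$ be the density of $X$, and set
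$$J(u,z)=1_{\{z\le u\}}-1_{\{z\le0\}}-\Gamma(u)1_{\{0<z\le1\}},\qquad \rho(t)=\frac{\int\partial_1\mathbf K(t')\,\partial_1\mathbf K(t'+t)\,dt'}{\|\partial_1\mathbf K\|_2^2},$$
$$\Sigma_x(u,u')=\frac{\|\partial_1\mathbf K\|_2^2}{f(x)}\iint J(u,z)J(u',z')\frac{\Gamma'(z)\Gamma'(z')}{g(z,x)g(z',x)}\big\{\varphi(z\wedge z',x)-\varphi(z,x)\varphi(z',x)\big\}dz\,dz'.$$
Let $\mathcal Z_x(u,t)$ be a centred Gaussian field with covariance $\Sigma_x(u,u')\rho(t-t')$. Put $\tau(u,x)=\Sigma_x(u,u)^{1/2}/|m_1(x)|$.

The relevant measure of smoothing is $\beta_n=b/\sigma$. Let $\psi=\ell_1'$, with the convention $\psi(y/0)=\operatorname{sign}y$, and let $N$ be standard normal. For $0\le\beta<\infty$ and $u\notin\{0,1\}$, define
$$I_\beta(u,y)=\frac{\psi(y/\beta)}{B_\beta(u)},\qquad B_\beta(u)=\int v(x)\frac{E[N\psi(\tau(u,x)N/\beta)]}{\tau(u,x)}dx,\qquad I_\infty(u,y)=\frac{\psi'''(0)}{6\psi'(0)}\,y^3.$$
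Let $\mathbb G_\beta$ be the centred Gaussian process that vanishes at $0$ and $1$ and otherwise has covariance
$$\int v(x)^2\int_{\mathbb R^d}E\Big[I_\beta\Big(u,\frac{\mathcal Z_x(u,0)}{m_1(x)}\Big)I_\beta\Big(u',\frac{\mathcal Z_x(u',t)}{m_1(x)}\Big)\Big]dt\,dx. \tag{6}$$
For the median this gives
$$\operatorname{Var}\mathbb G_0(u)=\frac{\int v(x)^2dx\ \int\arcsin\rho(t)\,dt}{\big(\int v(x)/\tau(u,x)\,dx\big)^2}. \tag{7}$$

Let $\gamma_0$ be the true value of $\gamma$. Put $\dot r_j(y)=\partial_\gamma r_j(\gamma_0,y,\Gamma(T(y)))$ and $\Delta_j=E[w(Y)\dot r_j(Y)\dot r_j(Y)^t]$. For a function $G$ on $\mathcal U_0$, let $\mathcal L_j(G)$ be the $\theta$-component of
$$-c_0\Delta_j^{-1}\int w(y)\dot r_j(y)G(T(y))\,dF_Y(y).$$

Besides the standing assumptions (B1)–(B6) of Section A.1, we use three conditions. Here $\chi_0$ is the support of $v$.

**(C)** $m_1$ has no zero in $\chi_0$.

**(C′)** The Lebesgue measure of $\{x\in\chi_0:|m_1(x)|\le t\}$ is $O(t)$ as $t\to0$.

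**(D)** $\sqrt n\,(\sigma^2\log n+h^s)\to0$, where $s$ is the order of $K$.

Condition (C′) is weaker than (C). It holds when all zeros of $m_1$ are regular, meaning that $\nabla m_1\neq0$ there. For bounded $b$, conditions (C) and (D) follow from (A8) and (A6) of Colling and Van Keilegom (2020).

### 4.2. Limit distributions and the threshold

**Theorem 4.1.** *Assume (B1)–(B5) and $\beta_n\to\beta\in[0,\infty]$.*

*(i) If $b=0$ and (C′) holds, or if $\beta<\infty$ and (C) holds, then*
$$\sqrt n\,h\,(\widehat\Gamma_b-\Gamma)\rightsquigarrow\mathbb G_\beta.$$

*(ii) If $\beta=\infty$ and (C) holds, then*
$$\sqrt n\,h\,\beta_n^2\,(\widehat\Gamma_b-\widehat\Gamma_{LS})\rightsquigarrow\mathbb G_\infty.$$

*(iii) In both cases $\mathbb G_\beta$ has continuous paths. Moreover, $\operatorname{Var}\int\mathbb G_\beta\,d\mu>0$ for every finite signed measure $\mu$ on $\mathcal U_0$ that is not concentrated on $\{0,1\}$.*

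Part (iii) shows that a further average over $u$, such as the least squares step (5), cannot improve the rate.

**Theorem 4.2.** *Assume (B1)–(B6), and let $j\in\{1,2\}$.*

*(i) Under the conditions of Theorem 4.1(i),*
$$\sqrt n\,h\,(\widehat\theta_{j,b}-\theta_0)\xrightarrow{d}\mathcal L_j(\mathbb G_\beta).$$

*(ii) Assume (C) and (D). If $\beta_n\to\infty$ and $nh^{d+3}b^2\to0$, then*
$$\sqrt n\,h\,\beta_n^2\,(\widehat\theta_{j,b}-\theta_0)\xrightarrow{d}\mathcal L_j(\mathbb G_\infty).$$
*The limits in (i) and (ii) are centred normal with positive definite covariance matrices.*

*(iii) Assume (C) and (D). For an arbitrary sequence $b\ge0$,*
$$\widehat\theta_{j,b}-\theta_0=O_P(n^{-1/2})\iff\liminf nh^{d+3}b^2>0,$$
$$\widehat\theta_{j,b}-\widehat\theta_{j,LS}=o_P(n^{-1/2})\iff nh^{d+3}b^2\to\infty.$$

Colling and Van Keilegom (2020) require $nb^4\to\infty$ and $b\sqrt nh^{d+2}/\log n\to\infty$. The threshold in (iii) lies below the second requirement by a factor $h^{(d+1)/2}/\log n$, and the first requirement is not needed.

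### 4.3. A regression function with a critical point

Zeros of $m_1$ produce very large values of $\widehat\lambda$. By Theorem 4.1(i), regular zeros do not change the rate of the median. The smoothed estimator behaves differently.

**Theorem 4.3.** *Assume (B1)–(B5), (D) and $d=1$. Suppose that $m'$ has exactly one zero $x_0$ in $\chi_0$, with $m''(x_0)\ne0$ and $v(x_0)>0$. Let $\beta_n\to\infty$ and $b\log n\to0$, and put $\sigma_b=\sigma\min(\beta_nh,1)^{1/2}$.*

*(i) For $u\notin\{0,1\}$, the sequence $(\widehat\Gamma_b(u)-\Gamma(u))/\sigma_b$ is bounded in probability, and no subsequence tends to zero in probability.*

*(ii) If $\beta_nh\to\infty$, then*
$$\sqrt{nh^3}\,(\widehat\Gamma_b-\Gamma)\rightsquigarrow\frac{\pi v(x_0)}{|m''(x_0)|}\,\mathcal Z_{x_0}(\cdot,0).$$
*If (B6) also holds, $\sqrt{nh^3}(\widehat\theta_{j,b}-\theta_0)$ has a nondegenerate centred normal limit.*

In this setting the median has rate $\sigma\sqrt h=o(\sigma_b)$. The bandwidth condition (A6) of Colling and Van Keilegom (2020) implies $\beta_nh\to\infty$. In case (ii), the smoothed estimator converges no faster than the local estimator at a single point.

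## 5. Consequences for practice

The simulations of Colling and Van Keilegom (2020) use the Epanechnikov kernel and bandwidths of order $n^{-1/5}$. For $d=1$ these choices satisfy (B3) and (B4), so the median and both estimators of $\theta_0$ have rate $n^{-3/10}$. Under (C) the mean has error $O_P(n^{-2/5}\log n)$, by (11) below. For this kernel,
$$\rho(t)=\big(1-\tfrac32|t|+\tfrac14|t|^3\big)1_{\{|t|\le2\}},\qquad \int\rho=0,\qquad\int\rho^3=\tfrac9{35}.$$
Those simulations also use data-driven bandwidths, a finite grid of $x$-values, and weights that reach the boundary. Our theorems do not cover these features, and we make no claim about the sample size at which the slower rate becomes visible.

There is a simple way to obtain the root-$n$ rate while tolerating zeros of $m_1$: average first and take the median afterwards. This is the median-of-means idea of Nemirovsky and Yudin (1983).

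**Proposition 5.1.** *Assume (B3), (B4), (B6) and (D). Fix finitely many weight functions, more than half of which satisfy (B1), (B2) and (C). Let $\widetilde\Gamma(u)$ be a median of the corresponding means $\widehat\Gamma_{LS}(u)$, with undefined means assigned arbitrarily. Then $\sup_u|\widetilde\Gamma(u)-\Gamma(u)|=O_P(n^{-1/2})$, and both estimators (5) based on $\widetilde\Gamma$ are root-$n$ consistent.*

## 6. Conclusions

The smoothing of the absolute loss determines the rate of these estimators. Under our assumptions, the plain median loses a factor $h^{-1}$ against the parametric rate. The root-$n$ variance formulas and linear expansions therefore do not apply to it. Enough smoothing recovers the parametric rate when $m_1$ has no zeros. At a nondegenerate critical point in dimension one, the same smoothing makes the rate worse. We have not treated the smoothed estimator at critical points when $d\ge2$, or when $b\log n$ does not tend to zero.

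## Appendix A: Proofs

### A.1. Assumptions

**(B1)** $F_Y$ is continuous and $F_Y(0)<F_Y(1)$. The interval $\mathcal U_0$ lies in the interior of the support of $U$. The functions $\Gamma$, $m$, $F_\varepsilon$ and $f$ are $s+2$ times continuously differentiable at the arguments arising from a neighbourhood of $\mathcal U_0\times\chi_0$. On that neighbourhood, $f$, $\Gamma'$ and $g$ are positive.

**(B2)** $v$ is a Lipschitz probability density on $\mathbb R^d$ with compact support $\chi_0$.

**(B3)** $K$ is symmetric, of order $s\ge2$, zero outside $(-1,1)$, and twice continuously differentiable on $[-1,1]$. We set $K'(\pm1)=0$.

**(B4)** $h_u\asymp h$. For some $\epsilon_0>0$ and all large $n$, $nh^{2d+2}\ge n^{\epsilon_0}$ and $nh^{2s+2}\le n^{-\epsilon_0}$.

**(B5)** $L$ has a continuous symmetric density with $L'(0)>0$. The function $\psi(t)=2L(t)-1+2tL'(t)$ has bounded variation and three bounded continuous derivatives, and $\psi'''(0)\ne0$.

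**(B6)** $w$ is measurable, bounded and nonnegative. It vanishes outside a compact set $\mathcal Y_0$ that $T$ maps into the interior of $\mathcal U_0$. The function $\Lambda_\theta(y)$ and its first two derivatives in $\theta$ are continuous on $\Theta\times(\mathcal Y_0\cup\{0,1\})$. For $j=1,2$, the parameter set is compact, $\gamma_0$ is an interior point and the only zero of $E[w(Y)r_j(\gamma,Y,\Gamma(U))^2]$, and $\Delta_j$ is nonsingular.

Condition (D) implies the two inequalities in (B4). The normal distribution function satisfies (B5). Under (B5), $\psi$ is odd, $\psi(\infty)=1$, and
$$c\min(t,1)\le\psi(t)\le C\min(t,1)\qquad(t>0).$$

### A.2. Proofs of the main results

Put $a=h^{d/2}$, $\delta=\sigma\sqrt{\log n}$ and $\omega(u)=|u(1-u)|$. Then $\sigma a=(\sqrt nh)^{-1}$ and $\sigma h=(nh^d)^{-1/2}$. Also
$$\int|J(u,z)|\,dz\le C\omega(u),\qquad\int|J(u,z)-J(u',z)|\,dz\le C|u-u'|.$$
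By (B4), each of $h$, $\sigma/a$, $h^s/(\sigma a)$ and $n^{-1/4}/a$ is bounded by a negative power of $n$. The letter $\nu$ denotes a small positive constant that may decrease from one step to the next. Probabilities are outer probabilities where necessary.

With $t=(x-X)/h$, define
$$\zeta_{z,x}(U,X)=\frac{\sigma h}{f(x)g(z,x)}\Big[\Gamma'(z)\Big\{\mathcal K\Big(\frac{z-U}{h_u}\Big)-\varphi(z,x)\Big\}\Big\{\partial_1\mathbf K(t)-h\frac{\partial_1f(x)}{f(x)}\mathbf K(t)\Big\}+\frac h{h_u}m_1(x)K\Big(\frac{z-U}{h_u}\Big)\mathbf K(t)\Big]. \tag{8}$$
Extend the sample to an infinite sequence, and let $N_n$ be an independent Poisson variable with mean $n$. Set
$$\xi_n(z,x)=\sum_{i\le N_n}\zeta_{z,x}(U_i,X_i)-nE\zeta_{z,x},\qquad Z_n(u,x)=\int J(u,z)\xi_n(z,x)\,dz,\qquad V_n=\frac{Z_n}{m_1}.$$

We repeatedly use the following maximal bound. Consider a sum of conditionally independent kernel terms indexed by $(z,x)$, as in (8). If its variance is at most $S^2$ and its terms are bounded by $M$, then its largest deviation from its conditional mean is
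$$O_P\big(S\sqrt{\log n}+M\log n\big). \tag{9}$$
To see this, apply Bernstein's inequality on a grid of mesh $n^{-A}$ with $A$ large. The terms and their means are Lipschitz with polynomial constants, except that a term may jump at $x_1=X_{i1}\pm h$. With probability tending to one the relevant $X_{i1}$ are $n^{-3}$ apart. Hence at most two terms jump within any cell of the grid.

**Proposition A.1.** *Under (B1)–(B4), the following hold uniformly in the arguments for large $n$.*

*(a) All moments of $\xi_n(z,x)$ are bounded, and $\sup|\xi_n|=O_P(\sqrt{\log n})$. Hence $\|Z_n(u,x)\|_p\le C_p\omega(u)$ and $\|Z_n(u,x)-Z_n(u',x)\|_p\le C_p|u-u'|$. Also $E|\xi_n(z,x)-\xi_n(z,x')|^2\le C|x-x'|/h$.*

*(b) If $x_n\to x$, the finite-dimensional distributions of $Z_n(u,x_n+ht)$ converge to those of $\mathcal Z_x(u,t)$.*

*(c) $\operatorname{Var}Z_n(u,x)\ge c\,\omega(u)^2$. The Kolmogorov distance between $Z_n(u,x)$ and the centred normal law with the same variance is at most $C\sigma h$.*

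*Proof.* We have $|\zeta_{z,x}|\le C\sigma h\,1_{\{|x-X|_\infty\le h\}}$. Joint cumulants of $\xi_n$ of order $k\ge2$ are $n$ times the corresponding moments of $\zeta$, so they are $O((\sigma h)^{k-2})$. Together with (9), this gives the first assertions of (a). The last one holds because $K'$ is bounded and of bounded variation.

The terms of (8) containing $\mathbf K(t)$ contribute $O(h)$ to $nE\zeta^2$. So does the error made by replacing $\mathcal K((z-U)/h_u)$ by $1_{\{U\le z\}}$. Therefore
$$\operatorname{Cov}\big(Z_n(u,x),Z_n(u',x+ht)\big)=\Sigma_x(u,u')\rho(t)+o\big(\omega(u)\omega(u')\big)$$
uniformly. This proves (b).

Up to a factor bounded away from zero, $\Sigma_x(u,u)$ is the conditional variance given $X=x$ of $\int_U^\infty J(u,z)\Gamma'(z)g(z,x)^{-1}dz$. If $u\le1/2$, then $J(u,\cdot)=-\Gamma(u)$ on $(1/2,1)$. Otherwise $J(u,\cdot)=1-\Gamma(u)$ on $(0,1/2)$. On the interval concerned, this function of $U$ is monotone with absolute slope at least $c\,\omega(u)$, and the conditional density of $U$ is bounded below. This gives the variance bound.

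Finally, $Z_n(u,x)$ is a centred compound Poisson variable with jumps bounded by $C\omega(u)\sigma h$. Split it into $k$ independent, identically distributed parts, apply the Berry–Esseen inequality, and let $k\to\infty$. □

**Proposition A.2.** *Assume (B1)–(B4) and $t_n/\delta\to\infty$. Uniformly in $u\in\mathcal U_0$ and in $x\in\chi_0$ with $|m_1(x)|\ge t_n$,*
$$\widehat\lambda(u,x)-\Gamma(u)=\sigma V_n(u,x)+\omega(u)\,O_P\Big(\frac{n^{-\nu}\sigma a}{|m_1(x)|}+\frac{\delta^2}{m_1(x)^2}\Big). \tag{10}$$
*Under (C),*
$$\sup_u|\widehat\Gamma_{LS}(u)-\Gamma(u)|=O_P(n^{-1/2}+\delta^2+h^s). \tag{11}$$

*Proof. Step 1: the ranks.* Let $\widetilde p$ be $\widehat p$ with $U_i$ in place of $\widehat U_i$. Write $\|e\|_*=\sup(|e|+|\partial_ze|+|\partial_1e|)$. The biases are $O(h^s)$, so (9) gives $\|\widetilde p-\varphi f\|_*+\|\widehat f-f\|_*=O_P(\delta)$.

Write $\widehat p-\widetilde p=n^{-1}\sum_id_i(z)\mathbf K_h(x-X_i)$. Since $\max_i|\widehat U_i-U_i|=O_P(n^{-1/2})$, we have $|d_i|+h|d_i'|=O_P(n^{-1/2}/h)$. With probability tending to one, only indices with $|U_i-z|\le2h_u$ contribute. There are $O_P(nh)$ of them, uniformly in $z$.

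Condition on the responses. The $X_i$ are then independent, and $k(u,x)=E[\mathbf K_h(x-X)\mid U=u]$ is bounded with bounded first derivatives. Hence $\widehat p-\widetilde p$ and $\partial_1(\widehat p-\widetilde p)$ have conditional means $O_P(n^{-1/2})$. The conditional mean of $\partial_z(\widehat p-\widetilde p)$ is
$$k(z,x)\,n^{-1}\sum_id_i'(z)+O_P(n^{-1/2}).$$
The last average is the difference of two kernel density estimators. Put $p_0=F_Y(1)-F_Y(0)$, the constant density of $U$. The $\widehat U_i$ are equally spaced, so the first estimator is a Riemann sum equal to $p_0+O_P(n^{-1/2}+(nh)^{-1})$. The second equals $p_0+O_P(\sqrt{\log n/(nh)})$.

For the fluctuations of the two derivatives, apply (9) with $S^2=O_P(\sigma^2/(nh))$ and $M=O_P(\sigma^2n^{-1/2})$. For $\widehat p-\widetilde p$ itself, $S$ and $M$ are smaller by a factor $h$. We obtain
$$\sup|\widehat p-\widetilde p|=O_P(n^{-1/2}),\qquad\|\widehat p-\widetilde p\|_*=O_P\big(\sigma a\sqrt{h\log n}\big). \tag{12}$$

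*Step 2: linearization.* Let $\widehat e=(\widehat p-\varphi\widehat f)/f$, and define $\widetilde e$ likewise from $\widetilde p$. Since $\widehat\varphi-\varphi=\widehat ef/\widehat f$, we have $\|\widehat e\|_*=O_P(\delta)$ and $\|\widehat\varphi-\varphi-\widehat e\|_*=O_P(\delta^2)$.

Define $\eta$ by $\partial_z\widehat\varphi/\partial_1\widehat\varphi=-(\Gamma'+\eta)/m_1$, and put $\mathcal De=(m_1\partial_ze+\Gamma'\partial_1e)/g$. By (2), $\eta=\mathcal D\widehat e/m_1+O_P(\delta^2/m_1^2)$ where $|m_1|\ge t_n$. Consequently
$$\widehat\lambda-\Gamma=\frac{\int J\eta\,dz}{1+\int_0^1\eta\,dz}=\frac1{m_1}\int J\,\mathcal D\widehat e\,dz+\omega(u)\,O_P(\delta^2/m_1^2). \tag{13}$$

*Step 3: Poissonization.* Since $\mathcal D\varphi=0$, differentiation gives $\mathcal D\widetilde e=\sigma\sum_{i\le n}\zeta_{z,x}(U_i,X_i)$. The bias bound gives $nE\zeta_{z,x}=O(h^s/\sigma)$. Passing from $n$ to $N_n$ adds or removes $O_P(\sqrt n)$ terms. Apply (9) to these terms, with $S^2=O_P(n^{-1/2})$ and $M=C\sigma h$. Together with (12), this yields
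$$\sup|\sigma^{-1}\mathcal D\widehat e-\xi_n|=O_P(n^{-\nu}a),$$
and (10) follows.

*Step 4: the mean.* Under (C), integrate (13) against $v$, and integrate by parts in $z$ and $x_1$. The leading term becomes $A(u)-\Gamma(u)A(1)$, where
$$A(u)=\int\Big[\frac{v\widehat e}g\Big]_{z=0}^{z=u}dx-\iint_0^u\widehat e\,\Big\{\partial_z\frac vg+\partial_1\frac{v\Gamma'}{m_1g}\Big\}dz\,dx.$$
By (12), replacing $\widehat e$ by $\widetilde e$ costs $O_P(n^{-1/2})$. The result has mean $O(h^s)$. It is an average of $n$ independent, identically distributed functions of $u$, each a difference of two uniformly bounded increasing functions. A pointwise ordered class of functions is a VC class. Thus the centred average is uniformly $O_P(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). This proves (11). □

Call a random function $Q(x)$ *local* if it depends only on the Poisson points with $|X_i-x|_\infty\le h$. Partition $\mathbb R^d$ into cubes of side $2h$, and divide them into $2^d$ classes by the parity of their coordinates. Only $O(a^{-2})$ cubes meet $\chi_0$, and each has volume $O(a^2)$. The integrals of $vQ$ over the cubes of one class are independent.

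If $0\le Q\le1$, Bernstein's inequality therefore gives
$$\Big|\int v(Q-EQ)\Big|\le\Big\{a\Big(\int vEQ\Big)^{1/2}+a^2\Big\}\log^2n \tag{14}$$
outside an event of probability at most $Ce^{-c\log^2n}$. For any local $Q$ and $p\ge2$, Rosenthal's inequality gives
$$E\Big|a^{-1}\int v(Q-EQ)\Big|^p\le C_p\sup_x\big(\|Q(x)\|_2^p+a^{p-2}\|Q(x)\|_p^p\big). \tag{15}$$

Let $\tau_n(u,x)$ be the standard deviation of $V_n(u,x)$. Define $B_n$ like $B_\beta$, with $\tau_n$ and $\beta_n$ in place of $\tau$ and $\beta$. In case (i) of Theorem 4.1, let $Q_n=\psi(V_n/\beta_n)/B_n$, with $Q_n=0$ for $u\in\{0,1\}$. In case (ii), let $Q_n=H_n(V_n)$, where
$$H_n(y)=\beta_n^2\big\{\beta_n\psi(y/\beta_n)/\psi'(0)-y\big\}.$$
Put $W_n(u)=a^{-1}\int v(x)Q_n(u,x)\,dx$. Let $u^*$ be a point of the grid $\mathcal U_0\cap n^{-1}\mathbb Z$ nearest to $u$.

**Proposition A.3.** *In cases (i) and (ii) of Theorem 4.1, the process $u\mapsto W_n(u^*)$ converges weakly to $\mathbb G_\beta$, which has continuous paths.*

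*Proof.* We first show that, uniformly,
$$\|Q_n(u,x)\|_p\le C_p\omega(u),\qquad|EQ_n(u,x)|\le C\sigma h,\qquad\|Q_n(u,x)-Q_n(u',x)\|_2\le C\big(|u-u'|^{1/4}+\sqrt{\sigma h}\big). \tag{16}$$

In case (i), $\tau_n\asymp\omega/|m_1|$, so $B_n\ge c/(\omega+\beta_n)\ge c'$. Hence $|Q_n|\le C(\omega+|V_n|)$, and $|Q_n|\le C\omega$ when $b=0$. This gives the first bound. The second follows from Proposition A.1(c), because $\psi$ is odd and of bounded variation.

For the third, put $\epsilon=|u-u'|^{1/4}$. By the first bound we may assume $\omega(u),\omega(u')\ge\epsilon$. A given level $y$ lies between $Z_n(u,x)$ and $Z_n(u',x)$ with probability at most
$$P(|Z_n(u,x)-y|\le\epsilon^3)+P(|Z_n(u,x)-Z_n(u',x)|>\epsilon^3)\le C(\epsilon^2+\sigma h).$$
Minkowski's inequality with respect to $|d\psi|$ now controls the numerators of $Q_n$. For the denominators, the derivative of $\tau\mapsto E[N\psi(\tau N/\beta_n)]/\tau$ is bounded by $C/\tau^2$. Thus $|B_n(u)-B_n(u')|\le C\epsilon^2$.

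In case (ii), $H_n$ is odd and $|H_n^{(k)}(y)|\le C|y|^{3-k}$ for $0\le k\le3$. This gives the first and third bounds. Lindeberg's replacement argument gives $|EH_n(V_n)-EH_n(\tau_nN)|\le C\sigma h$, which is the second.

By (16), $EW_n\to0$ uniformly. Take $p$ large in (15). The $p$th moment of a centred increment of $W_n$ between distinct grid points $u,u'$ is then at most $C|u-u'|^2$. Kolmogorov's criterion shows that the linear interpolants are tight in $C(\mathcal U_0)$. Also $W_n(u)-W_n(u^*)\to0$ in $L_2$ for each $u$.

A joint cumulant of integrals over cubes vanishes unless the cubes form a connected cluster. So the cumulants of $W_n$ of order $k\ge3$ are $O(a^{k-2})$. Its covariance is
$$\iint_{|t|_\infty\le2}v(x)v(x+ht)\operatorname{Cov}\big(Q_n(u,x),Q_n(u',x+ht)\big)\,dt\,dx.$$
In case (i), $B_n\to B_\beta$ and $\psi(y_n/\beta_n)\to\psi(y/\beta)$ whenever $y_n\to y\ne0$. In case (ii), $H_n\to I_\infty(u,\cdot)$ locally uniformly. Proposition A.1(b), the bounds (16) and dominated convergence now give the limit (6). □

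*Proof of Theorem 4.1(i).* By Proposition A.3, it suffices to prove
$$\sup_u\big|\sigma^{-1}\{\widehat\Gamma_b(u)-\Gamma(u)\}-aW_n(u^*)\big|=o_P(a). \tag{17}$$

Suppose first that $\omega(u^*)<n^{-1/2}$. By (10), $\widehat\lambda-\Gamma=o_P(\sigma a)$ uniformly on $\chi_0$ under (C). Under (C′), the same holds on a set of $v$-mass at least $3/4$. In either case $\widehat\Gamma_b-\Gamma$ obeys the same bound. Moreover, $W_n(u^*)=o_P(1)$ uniformly at these points, by Proposition A.3.

Now suppose that $\omega=\omega(u^*)\ge n^{-1/2}$. Put
$$V(x)=\frac{V_n(u^*,x)}\omega,\qquad V^*(x)=\frac{\widehat\lambda(u,x)-\Gamma(u)}{\sigma\omega},\qquad q=\frac{\widehat\Gamma_b(u)-\Gamma(u)}{\sigma\omega}.$$
The standard deviation $\bar\tau(x)$ of $V(x)$ has order $1/|m_1(x)|$. Let $R(x)=n^{-\nu}a/m_1(x)^2$ if $|m_1(x)|\ge n^{-\nu}a$, and $R(x)=\infty$ otherwise. For small $\nu$, (10) and Proposition A.1(a) show that $|V^*-V|\le R$ for all $u$ and $x$, with probability tending to one.

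Let $\widehat G$ and $G^*$ be the distribution functions of $V$ and $V^*$ under $v(x)dx$. Let $G(y)=\int v(x)\Phi(y/\bar\tau(x))dx$, where $\Phi$ is the standard normal distribution function. Then
$$|G^*-\widehat G|(y)\le\int v\,1_{\{|V-y|\le R\}}\,dx.$$
By Proposition A.1(c) and (C′), the right side has expectation $O(n^{-\nu}a\log n+\sigma h)$. Also $|E\widehat G-G|\le C\sigma h$, and $G'$ is bounded.

Apply (14) to the indicators of $\{|V-y|\le R+1/n\}$, $\{V\le y\}$ and $\{y<V\le y'\}$, with $y,y'\in n^{-1}\mathbb Z$. Take a union bound over the levels and over $u^*$, and use monotonicity between levels. After decreasing $\nu$, with probability tending to one,
$$|G^*-\widehat G|(y)\le n^{-\nu}a,\qquad|\widehat G-G|(y)\le a\log^3n,\qquad|(\widehat G-G)(y)-(\widehat G-G)(y')|\le n^{-\nu}a \tag{18}$$
for all $u$ and all $|y|,|y'|\le3\log n$ with $|y-y'|\le\sqrt a$. We work on this event.

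*The case $b=0$.* We have $G(0)=1/2$, $2G'(0)=\omega B_n(u^*)\ge c$ and $|G''|\le C$. Since $q$ is a median of $G^*$, (18) forces $|q|\le a\log^4n$. For $|y|\le2a\log^4n$ it also gives $G^*(y)=\widehat G(0)+G'(0)y+o(a)$. Therefore
$$q=\frac{1/2-\widehat G(0)}{G'(0)}+o(a).$$
By (18), any jump of $\widehat G$ at zero is $o(a)$. Hence $\omega q=aW_n(u^*)+o(a)$.

*The case $b>0$ under (C).* Here $\bar\tau\asymp1$, and we may also assume that $|V|,|V^*|\le\log n$. For $|y|>\log n$ we then have $G^*(y)=\widehat G(y)$ and $|\widehat G-G|(y)\le e^{-cy^2}$.

Put $\bar\beta=\beta_n/\omega$ and $\bar\psi(y)=(1+\bar\beta)\psi(y/\bar\beta)$. Uniformly in $\bar\beta>0$, we have $c\min(y,1)\le\bar\psi(y)\le C(1+y)$ for $y>0$. The variation of $\bar\psi$ on any unit interval is at most $C$.

The function $\Psi(t)=\int\bar\psi(y-t)\,dG(y)$ is odd. Since $G'$ is symmetric and unimodal, for $t>0$,
$$-\Psi(t)=\int_0^\infty\bar\psi(y)\{G'(y-t)-G'(y+t)\}dy\ge c\{G(1+t)-G(1-t)\}\ge c'\min(t,1).$$
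Moreover, $-\Psi'(0)=(1+\bar\beta)\omega B_n(u^*)\ge c$, and $|\Psi''|\le C$ on $[-1,1]$. The first-order condition for (4) reads
$$0=\int\bar\psi(y-q)\,dG^*(y)=\Psi(q)-\int(G^*-G)(y+q)\,d\bar\psi(y).$$
By (18) the last integral is $O(a\log^4n)$, and hence so is $q$. Using (18) again, replace $(G^*-G)(y+q)$ by $(\widehat G-G)(y)$, at a cost of $O(n^{-\nu}a\log n)$. This gives
$$-\Psi'(0)\,q=\int\bar\psi\,d\widehat G+o(a).$$
So again $\omega q=aW_n(u^*)+o(a)$, and (17) is proved.

The bound on $q$ did not use the boundedness of $\beta_n$. Under (C), every sequence $b\ge0$ therefore satisfies
$$\sup_u|\widehat\Gamma_b(u)-\Gamma(u)|=O_P(\sigma a\log^4n). \tag{19}$$
□

*Proof of Theorem 4.1(ii).* Now put $V^*=(\widehat\lambda-\Gamma)/\sigma$, $q=(\widehat\Gamma_b-\Gamma)/\sigma$ and $q_{LS}=\int vV^*dx$. Uniformly, $V^*(u,x)=V_n(u^*,x)+o_P(a)$ by (10), $q_{LS}=o_P(a)$ by (11), and $q=o_P(1)$ by (19). The first-order condition is
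$$q-q_{LS}=\beta_n^{-2}\int vH_n(V^*-q)\,dx.$$
We have $|H_n'(y)|\le Cy^2$ and $\sup_u\int vV_n^2dx\le C\iint v\,\xi_n^2\,dz\,dx=O_P(1)$. The integral on the right therefore equals
$$aW_n(u^*)+o_P(a)+O_P(1)|q|,$$
uniformly in $u$. Since $\beta_n\to\infty$, it follows first that $q=o_P(a)$. It then follows that $\beta_n^2(q-q_{LS})/a=W_n(u^*)+o_P(1)$. Apply Proposition A.3. □

*Proof of Theorem 4.1(iii).* Continuity was shown in Proposition A.3. We may remove any mass of $\mu$ at $0$ and $1$.

The function $\rho$ is the characteristic function of a density proportional to the squared modulus of the Fourier transform of $\partial_1\mathbf K$. This density is real-analytic, hence positive almost everywhere. Its convolution powers are positive everywhere. Thus
$$\text{the Fourier transform of }\rho^k\text{ is strictly positive for every }k\ge2. \tag{20}$$
In particular $\int\rho^k>0$ for $k\ge2$, whereas $\int\rho=0$.

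Let $\mathrm{He}_k$ be the Hermite polynomials, and let $\alpha_k(u,x)=E[I_\beta(u,\tau(u,x)N)\mathrm{He}_k(N)]$. Define
$$\mu_{k,x}(du)=\alpha_k(u,x)\,\Sigma_x(u,u)^{-k/2}\mu(du).$$
Mehler's formula turns (6) into
$$\operatorname{Var}\int\mathbb G_\beta\,d\mu=\sum_{k\ge3,\ k\text{ odd}}\frac{\int\rho^k}{k!}\int v(x)^2\iint\Sigma_x(u,u')^k\,\mu_{k,x}(du)\mu_{k,x}(du')\,dx.$$
The function $A_k(z_1,\dots,z_k)=\int\prod_lJ(u,z_l)\,\mu_{k,x}(du)$ is integrable, because $\|J(u,\cdot)\|_1\le C\Sigma_x(u,u)^{1/2}$. The inner double integral above is a positive multiple of
$$E\Big[\Big(\int A_k(z)\prod_{l=1}^k\frac{\Gamma'(z_l)}{g(z_l,x)}\big\{1_{\{U_l'\le z_l\}}-\varphi(z_l,x)\big\}dz\Big)^2\Big],$$
where the $U_l'$ are independent with distribution function $\varphi(\cdot,x)$. If this expectation is zero, the expression in parentheses vanishes on $\mathcal U_0^k$ by continuity. Taking differences in each $U_l'$ then gives $A_k=0$ almost everywhere.

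Suppose that the variance is zero. Then, for some $x$, $A_k=0$ almost everywhere for every odd $k\ge3$. Choose $z_2,\dots,z_k\in(0,1)$ such that $A_k$ vanishes for almost every $z_1$. For $z_1<z_1'$ in the same component of $\mathcal U_0\setminus\{0,1\}$,
$$J(u,z_1)-J(u,z_1')=1_{\{z_1\le u<z_1'\}}.$$
Hence the measure $\prod_{l\ge2}J(u,z_l)\,\mu_{k,x}(du)$ is zero. For $u\notin\{0,1\}$ we have $J(u,z_l)=1_{\{z_l\le u\}}-\Gamma(u)\ne0$, so $\mu_{k,x}=0$.

It follows that, for $|\mu|$-almost every $u$, all Hermite coefficients of order at least two vanish. Then $I_\beta(u,\cdot)$ is linear. This is impossible, since it is either a nonzero bounded function or a nonzero multiple of $y^3$. □

*Proof of Theorem 4.2.* Let $\widetilde\Gamma$ be any uniformly consistent estimator of $\Gamma$, and let $\widetilde\gamma$ minimize (5) with $\widetilde\Gamma$ in place of $\widehat\Gamma_b$. The criterion converges uniformly to $E[w(Y)r_j(\gamma,Y,\Gamma(U))^2]$. By (B6), $\widetilde\gamma\to\gamma_0$ in probability.

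For $Y_i\in\mathcal Y_0$, the residual at $\gamma_0$ is $c_0D_i$, where
$$D_i=\widetilde\Gamma(\widehat U_i)-\Gamma(U_i)=(\widetilde\Gamma-\Gamma)(\widehat U_i)+O_P(n^{-1/2}).$$
Half the gradient at $\gamma_0$ is $c_0n^{-1}\sum_iw(Y_i)\dot r_j(Y_i)D_i+O_P(\max_iD_i^2)$. Half the Hessian tends to $\Delta_j$ on shrinking neighbourhoods of $\gamma_0$. Thus
$$\widetilde\gamma-\gamma_0=-c_0\Delta_j^{-1}\frac1n\sum_iw(Y_i)\dot r_j(Y_i)D_i+o_P\big(\|\widetilde\Gamma-\Gamma\|_\infty+n^{-1/2}\big). \tag{21}$$
If a process $E_n$ converges weakly to a continuous limit, then
$$\frac1n\sum_iw(Y_i)\dot r_j(Y_i)E_n(\widehat U_i)=\int w\dot r_j\,(E_n\circ T)\,dF_Y+o_P(1).$$
Indeed, by asymptotic equicontinuity we may replace $E_n$ by a step function on a fixed fine partition, and then use the law of large numbers. Part (i) now follows from Theorem 4.1(i).

For $t\ne0$, we have $t^t\mathcal L_j(G)=\int G\,d\mu$ for an absolutely continuous signed measure $\mu$. This measure is nonzero because $\Delta_j$ is nonsingular and $T$ is almost surely injective. Theorem 4.1(iii) gives positive definiteness.

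Under (C) and (D), (11) and (21) give $\widehat\theta_{j,LS}-\theta_0=O_P(n^{-1/2})$. Note that $h\beta_n^2=nh^{d+3}b^2$. If $\beta_n\to\infty$, subtracting the two expansions (21) gives
$$\sqrt n\,(\widehat\theta_{j,b}-\widehat\theta_{j,LS})=\frac{\mathcal L_j(E_n)+o_P(1)}{nh^{d+3}b^2}+o_P(1),\qquad E_n\rightsquigarrow\mathbb G_\infty.$$
This proves (ii). For (iii), pass to subsequences along which $\beta_n$ and $nh^{d+3}b^2$ converge in $[0,\infty]$. Use part (i) if $\beta_n$ stays bounded, and the last display otherwise. □

*Proof of Theorem 4.3.* Take $x_0=0$, so that $|m'(x)|\asymp|x|$ on $\chi_0$. The function $\psi_b(y)=b\psi(y/b)/\psi'(0)$ is odd, bounded by $Cb$, and Lipschitz uniformly in $b$. Put $D=\widehat\lambda-\Gamma$ and $q=\widehat\Gamma_b-\Gamma$.

*Step 1: reduction.* For fixed $\epsilon>0$, (10) gives $\int_{|x|>\epsilon}v\sup_u|D|\,dx=O_P(\sigma)=o_P(b)$. The first-order condition $\int v\,\psi((D-q)/b)\,dx=0$ then yields $\psi(q/b)=o_P(1)$. Hence $q=o_P(b)$, uniformly in $u$. By the mean value theorem, $q=(1+o_P(1))\int v\,\psi_b(D)\,dx$.

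Apply (10) on $|x|>t_n=\sigma(\log n/b)^{1/2}$, and use $|\psi_b|\le Cb$ elsewhere. Replacing $D$ by $\sigma V_n$ costs
$$O_P\big(bt_n+\delta^2/t_n+n^{-\nu}\sigma a\log n\big)=O_P\big(\sigma\sqrt{b\log n}+\sigma\sqrt h\big)=o_P(\sigma_b).$$
Here we used $b\log n\to0$, and $b\log n/(\beta_nh)=\sigma\log n/h\to0$, which follows from (D). Therefore, uniformly in $u$,
$$q=(1+o_P(1))\{A_n(u)+o_P(\sigma_b)\},\qquad A_n(u)=\int v(x)\psi_b(\sigma V_n(u,x))\,dx.$$
By passing to subsequences, we may assume that $\beta_nh\to\iota\in[0,\infty]$.

*Step 2: $\iota<\infty$.* Here $\sigma_b^2\asymp b^2h/\beta_n$. The local function $Q(x)=\psi(V_n(u,x)/\beta_n)$ satisfies $\|Q(x)\|_4\le C\min(1,|\beta_nx|^{-1})$ and $|EQ(x)|\le C\sigma h$. So $EA_n=o(\sigma_b)$.

The squared $L_4$-norms of the integrals of $vQ$ over the cubes have sum $O(h/\beta_n)$. Rosenthal's inequality gives $EA_n^4=O(\sigma_b^4)$.

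In the variance, substitute $x=y/\beta_n$ and $x'=x+ht$. Dominated convergence and Mehler's formula give
$$\frac{\beta_n}h\operatorname{Var}\int vQ\ \longrightarrow\ v(0)^2\sum_{k\ge1}\frac1{k!}\iint\alpha_k(y)\alpha_k(y+\iota t)\rho(t)^k\,dt\,dy,$$
where now $\alpha_k(y)=E\big[\psi\big(\Sigma_0(u,u)^{1/2}N/(m''(0)y)\big)\mathrm{He}_k(N)\big]$. Every term is nonnegative by Plancherel's theorem. Since $\psi$ is not linear, some $\alpha_k$ with $k\ge3$ is nonzero in $L_2$. Its term is positive by (20). The Paley–Zygmund inequality now proves (i) in this case.

*Step 3: $\iota=\infty$.* Here $\sigma_b=\sigma$ for large $n$. Fix a small $\epsilon>0$ and split $A_n/\sigma$ at $|x|=\epsilon h$ and $|x|=h/\epsilon$.

On $|x|\le\epsilon h$, pair $x$ with $-x$. We know that $1/m'(x)+1/m'(-x)$ is bounded, $v$ is Lipschitz, and $\psi_b$ is odd and Lipschitz. So the paired integrand is at most
$$C\big\{|Z_n(u,x)-Z_n(u,-x)|/|x|+|Z_n(u,-x)|\big\}.$$
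By Proposition A.1(a), the supremum over $u$ of this part has expectation at most $C(\sqrt\epsilon+h)$.

On $|x|>\epsilon h$, use $|\psi_b(y)-y|\le Cy^2/b$. Replacing $\psi_b$ by the identity changes $A_n/\sigma$ by $O_P((\epsilon\beta_nh)^{-1})=o_P(1)$, uniformly in $u$.

By locality, $\int_{|x|>h/\epsilon}v\,\xi_n(z,x)/m'(x)\,dx$ has variance at most $C\epsilon$. The outer part therefore has expected supremum at most $C\sqrt\epsilon$.

The middle part is a centred Poisson sum. Its cumulants of order at least three tend to zero, and its increments have $L_2$-norm at most $C_\epsilon|u-u'|$. It therefore converges weakly to
$$\frac{v(0)}{m''(0)}\int_{\epsilon<|t|<1/\epsilon}\mathcal Z_0(u,t)\,\frac{dt}t.$$
The Fourier transform of $t^{-1}1_{\{\epsilon<|t|<1/\epsilon\}}$ is uniformly bounded, and its modulus tends to $\pi$ almost everywhere as $\epsilon\to0$. The spectral measure of $\rho$ is an absolutely continuous probability measure. So the covariance of the integral is $\Sigma_0(u,u')$ times a constant that tends to $\pi^2$.

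Letting $n\to\infty$ and then $\epsilon\to0$ proves the convergence in (ii), and completes the proof of (i). The statement on $\widehat\theta_{j,b}$ follows from (21). Its limit is nondegenerate by the argument for Theorem 4.1(iii), applied with $k=1$. □

*Proof of Proposition 5.1.* More than half of the means satisfy (11), and $\widetilde\Gamma(u)$ lies between the smallest and the largest of these. Under (D) this gives the first assertion. The second follows from (21). □
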